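# A Short Proof that Minimax Differs from Maximin in Denoising Under Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A denoiser that does not know the channel can be judged by its largest loss over all source-channel pairs that explain the noisy signal. Gemelos, Sigurjónsson and Weissman stated that, for binary symmetric channels whose crossover probability lies on a given grid, this minimax loss can exceed the maximin loss. We prove their theorem, for every window length and block length, with one application of the triangle inequality. We also show that the source used in the original proof has no such gap, and that a compact uncertainty set admits a gap exactly when it is not an interval. For intervals we exhibit a saddle point. It yields the minimax denoiser by a single sort, in place of three convex programs. The construction extends to symmetric channels on any finite alphabet.

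## I. INTRODUCTION

In [1], the Discrete Universal DEnoiser (DUDE) was introduced for recovering an unknown source from the output of a known discrete memoryless channel. In [2], Gemelos, Sigurjónsson and Weissman allowed the channel to range over an uncertainty set and constructed denoisers that are asymptotically optimal under a minimax criterion. Their sequel [3] studies these denoisers for the binary symmetric channel (BSC). The theorem it sets out to prove, [3, Theorem 2], says that the minimax loss can be strictly larger than the maximin loss. Its main algorithmic result, in [3, Section III.C], reduces the computation of the minimax denoiser to three convex programs. Our purpose is to give short proofs of the theorem and of a stronger form of the reduction. We do not reprove [3, Theorem 1], a performance guarantee quoted there from [2]. All numbering refers to the arXiv versions.

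The difficulty of an unknown channel is already visible when the noisy signal is Bernoulli($\alpha$). It may be a noise-free copy of the source, or it may be pure noise added to the all-zero source. This example opens both [2] and [3], and [2, Section 1] notes that against these two explanations the best worst-case error rate is $\alpha/2$. Example 1 of [2] treats another two-channel uncertainty set numerically. Our proof of the theorem reuses the first example, together with the standard two-point lower bound associated with Le Cam [4]. A related two-point example appears in [5, Section III-C]. What we add is that, for the right $\alpha$, the grid of [3] admits no other explanation, so that the maximin loss is zero.

The proof in [3] instead takes the Bernoulli(0.18) source, reads an inequality from a plot, and argues by contradiction through a subclass of denoisers. We shall see that for this source the minimax and maximin losses are both $0.1$. Thus the theorem is true, but its original proof is not valid. We have not found this correction, or the results of Sections IV–VI, in the literature.

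Section II fixes notation, and Section III contains the whole proof of the theorem. The later sections are not needed for that proof. In Section IV we determine which uncertainty sets admit a gap. In Section V we turn the saddle point found there into an algorithm, and in Section VI we pass to larger alphabets. Section VII summarizes the results.

## II. DEFINITIONS AND NOTATION

A binary source $\mathbf X$ is observed as $Z_i=X_i\oplus N_i$, where the $N_i$ are i.i.d. Bernoulli($\delta$) and independent of $\mathbf X$. The crossover probability $\delta$ lies in a nonempty compact set $\mathcal U\subset[0,1/2)$. Given a stationary distribution $P_{\mathbf Z}$, a pair $(P_{\mathbf X},\delta)$ is *feasible* if $\delta\in\mathcal U$ and the resulting output has distribution $P_{\mathbf Z}$. We then also call $\delta$ feasible. We consider only those $P_{\mathbf Z}$ that have a feasible pair.

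For $k\ge0$, let $\mathcal F_k$ be the set of randomized sliding window denoisers $f:\{0,1\}^{2k+1}\to[0,1]$, the value of $f$ being the probability of reconstructing the middle symbol as $1$. The Hamming loss on a block of length $n\ge1$ is

$$L_f=\frac1n\sum_{i=1}^n\left|X_i-f(Z_{i-k}^{i+k})\right|.$$

The minimax and maximin losses are

$$\overline V=\min_{f\in\mathcal F_k}\ \max_{(P_{\mathbf X},\delta)}E_{P_{\mathbf X},\delta}[L_f],\qquad \underline V=\max_{(P_{\mathbf X},\delta)}\ \min_{f\in\mathcal F_k}E_{P_{\mathbf X},\delta}[L_f],$$

with both maxima taken over feasible pairs. These are the two sides of [3, (50)].

## III. MINIMAX $\neq$ MAXIMIN

Theorem 2 of [3] asserts that, for the grid $\mathcal U=\{0,0.01,\ldots,0.49\}$, there are stationary ergodic sources $P_{\mathbf Z}$ with $\overline V>\underline V$. We choose the source so that only the first two points of the grid are feasible.

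*Theorem 1 (Minimax $\neq$ Maximin):* Let $\mathcal U=\{0,0.01,\ldots,0.49\}$ and let $P_{\mathbf Z}$ be i.i.d. Bernoulli(0.01). Then, for all $k$ and $n$,

$$\overline V=0.005>0=\underline V.$$

**Proof:** Since $0.01=\Pr(Z_i=1)=\delta+(1-2\delta)\Pr(X_i=1)$, there are exactly two feasible pairs: $\delta=0$ with $\mathbf X=\mathbf Z$, and $\delta=0.01$ with $\mathbf X\equiv0$. The denoiser $f=z_0$ makes no errors on the first, and $f=0$ makes none on the second. Hence $\underline V=0$.

For any $f$, write $f_i=f(Z_{i-k}^{i+k})$. Since $\mathbf Z$ has the same distribution under both pairs, the two expected losses add up to

$$\frac1n\sum_{i=1}^nE\big[\,|Z_i-f_i|+|f_i|\,\big]\ \ge\ \frac1n\sum_{i=1}^nE[Z_i]=0.01 .$$

One of them is therefore at least $0.005$. For $f=z_0/2$ both equal $0.005$. □

In particular, a minimax denoiser for this source has loss $0.005$ under both feasible pairs and is optimal for neither. The proof makes no use of the window, so it applies equally to denoisers that see all of $\mathbf Z$.

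## IV. THE ROLE OF THE UNCERTAINTY SET

Theorem 1 uses the fact that $\mathcal U$ has no point between $0$ and $0.01$. We now show that some such hole is necessary, and that any hole is sufficient.

### A. A Reduction of the Loss

Let $P$ be any distribution on $\{0,1\}^{2k+1}$. For a context $c=(z_{-k}^{-1},z_1^k)$ of probability $w_c>0$, put

$$q_c=P(Z_0=1\mid c),\qquad p_c=\frac{q_c-\delta}{1-2\delta}.$$

Contexts of probability zero play no role and are omitted. For $\delta\in[0,1/2)$ define

$$G(\delta,f)=\sum_cw_c\Big\{(1-p_c)\big[(1-\delta)f(c,0)+\delta f(c,1)\big]+p_c\big[1-\delta f(c,0)-(1-\delta)f(c,1)\big]\Big\}.\tag{1}$$

This is the functional $G_k$ of [3, (10)–(11)]. Suppose that $P$ is the marginal of $P_{\mathbf Z}$ and that $(P_{\mathbf X},\delta)$ is feasible. Since $N_0$ is independent of $X_0$ and the context, $p_c=\Pr(X_0=1\mid c)$. The same holds at every time $i$, so $E_{P_{\mathbf X},\delta}[L_f]=G(\delta,f)$. Nothing else in this subsection requires feasibility, so $P$ may also be an empirical distribution.

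The expression in braces in (1) is affine in $(f(c,0),f(c,1))\in[0,1]^2$. The corners of this square are the four deterministic rules. Keeping $z_0$ costs $\delta$, and flipping it costs $1-\delta$. Let $y_c$ be a most probable value of $Z_0$ given $c$, and let $m_c=|1-2q_c|$. Saying $y_c$ costs

$$r_c(\delta)=\frac12-\frac{m_c}{2(1-2\delta)},$$

and saying $1-y_c$ costs $1-r_c(\delta)$. Given numbers $\theta_c\in[0,1]$, let $f_\theta$ say $y_c$ with probability $\theta_c$ and keep $z_0$ otherwise. Then

$$G(\delta,f_\theta)=\delta-\sum_c\theta_ch_c(\delta),\qquad h_c(\delta)=w_c\big(\delta-r_c(\delta)\big).\tag{2}$$

Each $h_c$ is differentiable, strictly increasing and convex on $[0,1/2)$.

*Lemma 1:* For every $f\in\mathcal F_k$ there is a $\theta$ such that $G(\delta,f_\theta)\le G(\delta,f)$ for all $\delta\in[0,1/2)$.

**Proof:** In each context, write $f$ as a mixture of the four corners. Replace flipping by keeping, and replace $1-y_c$ by $y_c$. Since $\delta\le1/2$ and $r_c(\delta)\le1/2$, neither change increases the loss for any $\delta$. □

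It follows that the least loss for a known channel is

$$V(\delta):=\min_{f\in\mathcal F_k}G(\delta,f)=\delta-\sum_c\max\{h_c(\delta),0\}.\tag{3}$$

### B. Sets with a Hole

Write $a*b=a+b-2ab$. A Bernoulli($a*b$) process is the modulo-2 sum of independent Bernoulli($a$) and Bernoulli($b$) processes, and either one may be the noise. Theorem 1 is the case $a=0$, $b=0.01$ of the following.

*Theorem 2:* Let $a\le b$ be points of $\mathcal U$ with no point of $\mathcal U$ strictly between them, and let $P_{\mathbf Z}$ be i.i.d. Bernoulli($a*b$). Then, for all $k$ and $n$,

$$\underline V=a,\qquad\overline V=\frac{a+b}2.$$

**Proof:** Both $a$ and $b$ are feasible. In every context $y_c=0$ and $r_c(\delta)=p(\delta):=(a*b-\delta)/(1-2\delta)$. The function $p$ is decreasing, with $p(a)=b$ and $p(b)=a$. With $s=\sum_cw_c\theta_c$, equation (2) becomes

$$G(\delta,f_\theta)=(1-s)\delta+s\,p(\delta).$$

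Every $\delta\in\mathcal U$ satisfies $\delta\le a$ or $\delta\ge b$. Hence $V(\delta)=\min\{\delta,p(\delta)\}\le a$, with equality at $\delta=a$. This gives $\underline V=a$.

Next, $G(a,f_\theta)+G(b,f_\theta)=a+b$, so Lemma 1 gives $\overline V\ge(a+b)/2$. For $s=1/2$ and $\delta\in\mathcal U$,

$$G(\delta,f_\theta)=\frac{a+b}2-\frac{(\delta-a)(\delta-b)}{1-2\delta}\le\frac{a+b}2,\tag{4}$$

which proves the reverse inequality. □

Each of the 49 pairs of neighboring grid points thus supplies a source with $\overline V-\underline V=0.005$.

The source used in [3] is the degenerate case $a=b=0.1$, since $0.1*0.1=0.18$. For it, $\overline V=\underline V=0.1$. Explicitly, the denoiser $f=z_0/2$ is optimal at $\delta=0.1$, and by (4) its loss at any feasible $\delta$ is $0.1-(\delta-0.1)^2/(1-2\delta)$. The strict inequality [3, (49)], on which the proof in [3] rests, is therefore false.

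### C. Intervals

By (2), $G(\delta,f_\theta)$ is concave in $\delta$ and affine in $\theta$. On an interval, the existence of a saddle point could now be deduced from Sion's minimax theorem [6]. A direct argument is as short and identifies the denoiser.

Let $I\subset[0,1/2)$ be a compact interval, and let $\delta^*$ maximize $V$ on $I$. For $\lambda\in[0,1]$, let $f^\lambda$ be the denoiser $f_\theta$ with

$$\theta_c=\begin{cases}1&\text{if }h_c(\delta^*)>0,\\ \lambda&\text{if }h_c(\delta^*)=0,\\ 0&\text{if }h_c(\delta^*)<0.\end{cases}$$

Let $D(\lambda)=1-\sum_c\theta_ch_c'(\delta^*)$ be the derivative of $G(\cdot,f^\lambda)$ at $\delta^*$. It is affine in $\lambda$.

*Theorem 3:* There is a $\lambda\in[0,1]$ such that, for all $\delta\in I$ and $f\in\mathcal F_k$,

$$G(\delta,f^\lambda)\le G(\delta^*,f^\lambda)=V(\delta^*)\le G(\delta^*,f).\tag{5}$$

Consequently $f^\lambda$ minimizes $\max_{\delta\in I}G(\delta,f)$, and the minimum equals $\max_{\delta\in I}V(\delta)$.

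**Proof:** The equality and the last inequality in (5) hold for every $\lambda$, by (2) and (3).

The $h_c$ are continuous and strictly increasing. So $V$ agrees with $G(\cdot,f^1)$ just to the right of $\delta^*$, and with $G(\cdot,f^0)$ just to the left. As $\delta^*$ maximizes $V$, we have $D(1)\le0$ unless $\delta^*=\max I$, and $D(0)\ge0$ unless $\delta^*=\min I$.

If $\delta^*=\min I$, take $\lambda=1$. If $\delta^*=\max I>\min I$, take $\lambda=0$. Otherwise take a zero of $D$ in $[0,1]$. In each case $D(\lambda)(\delta-\delta^*)\le0$ for all $\delta\in I$. By concavity,

$$G(\delta,f^\lambda)\le G(\delta^*,f^\lambda)+D(\lambda)(\delta-\delta^*)\le G(\delta^*,f^\lambda).$$

□

*Corollary 1:* Fix $k$ and $n$. A stationary ergodic source with $\overline V>\underline V$ exists if and only if $\mathcal U$ is not an interval.

**Proof:** If the compact set $\mathcal U$ is not an interval, it contains points $a<b$ with none between them, and Theorem 2 applies.

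Conversely, fix $P_{\mathbf Z}$, and let $J$ be the set of $\delta\in[0,1/2)$ for which $P_{\mathbf Z}$ is the output distribution of a BSC($\delta$). If $\delta\in J$ and $0\le\delta'<\delta$, then $\delta'\in J$, because a BSC($\delta$) is some BSC followed by a BSC($\delta'$). Also, $J$ is closed in $[0,1/2)$. Indeed, inverting the channel on the finite-dimensional marginals of $P_{\mathbf Z}$ gives a consistent family of signed measures that is continuous in $\delta$. By Kolmogorov's extension theorem, $\delta\in J$ exactly when all of them are nonnegative. So if $\mathcal U$ is an interval, the feasible set $\mathcal U\cap J$ is a compact interval, and Theorem 3 gives $\overline V=\underline V$. □

The grid in [3, Theorem 2] therefore cannot be replaced by the interval uncertainty sets used in the rest of that paper.

## V. ALGORITHM

The problem solved in [3, Section III.C] is to find, for given $P$ and $\Delta<1/2$, a denoiser that minimizes $\max_{0\le\delta\le\Delta}G(\delta,f)$. Theorem 3 with $I=[0,\Delta]$ provides one as soon as $\delta^*$ is known.

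To find $\delta^*$, note that $h_c(\delta)$ has the sign of $\delta-\delta_c$, where $\delta_c=(1-\sqrt{m_c})/2$. If there are $K\le4^k$ contexts, the points $\delta_c$ cut $[0,\Delta]$ into at most $K+1$ pieces. Let $S$ be the set of contexts whose $\delta_c$ is at or before the left end of a given piece. On that piece, with $t=1-2\delta$, equation (3) reads

$$V(\delta)=\frac12-\frac12\Big(Bt+\frac At\Big),\qquad A=\sum_{c\in S}w_cm_c,\quad B=\sum_{c\notin S}w_c .$$

Its maximum on the piece is at the point nearest to $(1-\sqrt{A/B})/2$, or at the left end if $B=0$. This gives the following procedure.

Algorithm: Minimax Denoiser by Sorting

1. Compute $w_c$, $y_c$, $m_c$ and $\delta_c$ for each context, and sort the $\delta_c$.
2. Visit the pieces from left to right, updating $A$ and $B$, and record the maximum of $V$ on each.
3. Let $\delta^*$ be the best recorded point.
4. If $\delta^*=0$, set $\lambda=1$. Otherwise, if $\delta^*=\Delta$, set $\lambda=0$. Otherwise solve the linear equation $D(\lambda)=0$.
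5. Return $f^\lambda$.

The procedure is exact and takes $O(K\log K)$ arithmetic operations, comparisons and square roots, hence $O(k4^k)$ for $k\ge1$. The estimate in [3, Section V] for the convex programs is roughly $O(2^{6k})$. The denoiser of [3, (13)] may be any minimizer, so the guarantee quoted there applies to $f^\lambda$ unchanged.

The condition $h_c(\delta^*)>0$ is equivalent to $\min\{q_c,1-q_c\}<2\delta^*(1-\delta^*)$, which is the threshold test of the DUDE [1] for a BSC($\delta^*$). On an interval, then, the DUDE tuned to the least favorable channel is minimax, provided that its ties are broken with the right probability. The ties do matter. For the Bernoulli(0.18) source with $\Delta=0.18$, every context is tied. The worst-case loss is then $0.1$ for $\lambda=1/2$, but $0.18$ for $\lambda=0$ or $\lambda=1$.

## VI. BEYOND BINARY ALPHABETS

For the $M$-ary symmetric channel, [3, Section VII] leaves the convexity analysis to be done separately for each $M$ and proposes simulated annealing as a general method. The argument above handles all $M$ at once.

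Let the error probability be $\delta<(M-1)/M$, and put $\varepsilon=\delta/(M-1)$ and $t=1-M\varepsilon>0$. The channel sends $x$ to $z$ with probability $\varepsilon+t\mathbf 1_{x=z}$. Inverting it, the weight of context $c$, clean symbol $x$ and noisy symbol $z$ is

$$W(c,x,z)=\frac{P(c,x)-\varepsilon w_c}{t}\,\big(\varepsilon+t\mathbf 1_{x=z}\big),$$

where $P(c,x)$ is the probability under $P$ of context $c$ and middle symbol $x$. If $f(c,z)[x]$ denotes the probability of answering $x$, the Hamming loss is

$$G(\delta,f)=1-\sum_{c,x,z}W(c,x,z)\,f(c,z)[x].$$

Let $y_c$ maximize $P(c,\cdot)$. Since $P(c,y_c)\ge w_c/M>\varepsilon w_c$, we have $W(c,x,z)\le W(c,y_c,z)$ for all $x\ne z$ and all $\delta$. Every answer other than $z$ can therefore be replaced by $y_c$, which is the analogue of Lemma 1. Always keeping $z$ costs $\delta$. If instead $z\neq y_c$ is changed to $y_c$ with probability $\theta_{c,z}$, the loss is $\delta-\sum_{c,\,z\ne y_c}\theta_{c,z}h_{c,z}(\delta)$, where

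$$h_{c,z}(\delta)=W(c,y_c,z)-W(c,z,z)=\big(P(c,y_c)-P(c,z)\big)\frac{\varepsilon}{1-M\varepsilon}+\varepsilon w_c-P(c,z).$$

Each $h_{c,z}$ is differentiable, strictly increasing and convex. The proof of Theorem 3 used no other property of the $h_c$. So that theorem holds for every compact interval in $[0,(M-1)/M)$, with the pairs $(c,z)$ in place of the contexts.

The algorithm carries over as well. The zero of each $h_{c,z}$, if there is one, solves an equation of degree at most two. Between consecutive zeros,

$$V=B\varepsilon-\frac{A\varepsilon}{1-M\varepsilon}+C,$$

where $A\ge0$, $B\ge0$ and $C$ are running sums. The maximum on a piece is at the point nearest to the solution of $1-M\varepsilon=\sqrt{A/B}$, or at the left end if $B=0$. With $K$ contexts, the total cost is $O(MK\log(MK))$.

## VII. CONCLUSIONS

The inequality between minimax and maximin stated in [3] follows from the triangle inequality, applied to a source with only two feasible explanations. The gap is caused by holes in the uncertainty set. A hole of length $\ell$ produces a gap of $\ell/2$ for a suitable Bernoulli source, while an interval produces none for any stationary source. For an interval of symmetric channels under Hamming loss, a minimax denoiser is obtained by sorting thresholds, taking the optimal rule for the least favorable channel, and randomizing its ties.
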